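# The Cost of Moving Mass Between Modes in the Geometry of MMD GAN

Claude

*Autonomous unpublished manuscript*

## Abstract

Mroueh and Nguyen showed that gradient regularized MMD GAN is a gradient flow for a dynamic distance $d_{\alpha,\beta}$, obtained by adding $\beta$ times a kinetic energy to the MMD action. We ask how far this distance is from the MMD that it regularizes. For an unconstrained generator, compactly supported distributions, and any bounded kernel that has a Lipschitz feature map and metrizes weak convergence, we prove

$$d_{\alpha,\beta}^2=\alpha\,\mathrm{MMD}^2+\big(3\pi^{2/3}\,\mathsf T^{4/3}+o(1)\big)\,\alpha^{1/3}\beta^{2/3}\qquad(\beta/\alpha\to0).$$

Here $\mathsf T$ is a new static discrepancy that measures the mass which must pass between separated modes. Optimal paths build a thin bridge between the modes, and its size traces a cycloid in time. With an analytic kernel, solid modes can hide the bridge. For rational quadratic kernels the exponent is then given by a potential theoretic mountain pass, and takes every value in $(2/3,1)$ as the bandwidth varies. For the Gaussian kernel it is $1$, with an unbounded correction that we identify. Particle generators attain the two-thirds law, and the same quantities limit how fast MMD GAN can correct the weights of modes.

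## 1 Introduction

The maximum mean discrepancy (MMD) [2] is a Hilbert distance between distributions, and its shortest paths are the mixtures $(1-t)q_0+tq_1$. A generator changes its distribution in another way, by moving its samples. Mroueh and Nguyen [1] combined the two costs in a dynamic distance $d_{\alpha,\beta}$. It gives weight $\alpha$ to the squared MMD speed and weight $\beta$ to the squared speed of the generator. Their regularized MMD GAN is the gradient flow of $\frac12\mathrm{MMD}^2$ for this distance. They left the analysis of the distance itself open.

We ask how much $d_{\alpha,\beta}$ charges, beyond the MMD, for moving mass from one mode to another. If the mixture path has finite kinetic energy, the extra charge is $O(\beta)$. Between separated modes that energy is infinite, since mass would have to cross an empty region. The path must then put some mass between the modes. A thick bridge is easy to cross but visible to the kernel, while a thin bridge forces high speeds.

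Our contributions are the following.

- In Section 3 we introduce the tunneling discrepancy $\mathsf T$. It gives a non-asymptotic lower bound on $d_{\alpha,\beta}$ for every generator that is Lipschitz in its parameters.
- In Section 4 we prove the two-thirds law with its sharp constant, and describe the optimal paths to leading order.
- In Section 5 we treat analytic kernels and solid modes, where $\mathsf T=0$, and find the true order of the extra charge in every dimension.
- In Section 6 we show that particle generators attain the two-thirds law, and we derive a speed limit for the MMD GAN flow.

Section 7 discusses related work. Proofs are in the Appendix.

## 2 Preliminaries

Let $k$ be a kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal H$ and norm $\|\cdot\|$. As in [1], we assume

$$k(x,x)\le\kappa^2,\qquad \|k(x,\cdot)-k(y,\cdot)\|\le L|x-y|.\tag{1}$$

We write $\mu_q=\int k(x,\cdot)\,q(dx)$ and $\mathrm{MMD}(p,q)=\|\mu_p-\mu_q\|$. The Wasserstein distances are denoted by $W_1$ and $W_2$.

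**Parametric generators.** A generator is a family of maps $G_\theta\in L^2(\nu;\mathbb R^d)$, with $\theta$ in a Euclidean parameter space $\Theta$. Its distributions are $q_\theta=(G_\theta)_\#\nu$. We assume that $\theta\mapsto\mu_{q_\theta}$ is $C^1$ and that

$$\|G_\theta-G_{\theta'}\|_{L^2(\nu)}\le\Lambda|\theta-\theta'|.\tag{2}$$

Condition (2) follows from the standing assumptions of [1]. Put $L_\theta f=\nabla_\theta\int f\,dq_\theta$ and $D_\theta=L_\theta^\top L_\theta$. The distance of [1] is

$$d^\Theta_{\alpha,\beta}(\theta_0,\theta_1)^2=\inf\Big\{\int_0^1\big(\alpha\|D_{\theta_t}f_t\|^2+\beta\langle f_t,D_{\theta_t}f_t\rangle\big)dt:\ \dot\theta_t=L_{\theta_t}f_t\Big\},$$

where the paths join $\theta_0$ to $\theta_1$. The integrand equals $\alpha\|\frac{d}{dt}\mu_{q_{\theta_t}}\|^2+\beta|\dot\theta_t|^2$.

**The free generator.** If the parameter is the map $G\in L^2(\nu)$ itself and all velocities are allowed, the second term becomes the kinetic energy of Benamou and Brenier [3].

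**Definition (Free distance).** A path is a weakly continuous curve of probability measures $q_t$ with $\partial_tq_t+\operatorname{div}(q_tv_t)=0$ and $\int_0^1\|v_t\|^2_{L^2(q_t)}dt<\infty$. With $\mu_t=\mu_{q_t}$, set

$$d_{\alpha,\beta}(q_0,q_1)^2=\inf\int_0^1\big(\alpha\|\dot\mu_t\|^2+\beta\|v_t\|_{L^2(q_t)}^2\big)dt .$$

The endpoints $q_0\ne q_1$ are compactly supported throughout. We use the notation

$$\lambda=\beta/\alpha,\quad \xi=q_1-q_0,\quad h=\mu_{q_1}-\mu_{q_0},\quad \bar q_t=(1-t)q_0+tq_1,\quad \bar q=\bar q_{1/2},\quad K=\operatorname{supp}\bar q .$$

**Proposition 1.** *We have $d_{\alpha,\beta}(q_0,q_1)^2=\alpha\,\mathrm{MMD}(q_0,q_1)^2+\alpha\,\mathcal E(\lambda)$, where*

$$\mathcal E(\lambda)=\inf\int_0^1\big(\|\dot\mu_t-h\|^2+\lambda\|v_t\|^2_{L^2(q_t)}\big)dt.\tag{3}$$

*Every generator satisfies $d^\Theta_{\alpha,\beta}(\theta_0,\theta_1)\ge d_{\alpha,\beta/\Lambda^2}(q_{\theta_0},q_{\theta_1})$.*

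We call $\mathcal E$ the *gap*.

**Remark.** The identity $d^\Theta_{1,0}=\mathrm{MMD}$ is stated in [1] under the assumption that some path from $\theta_0$ to $\theta_1$ satisfies $\dot\mu_t=2(\mu_1-\mu_t)$. This gives $\mu_1-\mu_t=e^{-2t}(\mu_1-\mu_0)$, which forces $\mu_0=\mu_1$. Theorem 6 provides an approximate form of the identity for particle generators.

## 3 A Tunneling Discrepancy

A *potential* is a function in

$$\mathcal W=\{w=f+c:\ f\in\mathcal H,\ \|f\|\le1,\ c\in\mathbb R,\ w\ge0\text{ on }\mathbb R^d\}.$$

A potential that vanishes on $K$ is a critic that detects mass placed outside the modes.

**Definition (Tunneling discrepancy).** For a bounded Lipschitz function $w\ge0$, let

$$\mathcal A(w)=\sup\Big\{\int\varphi\,d\xi:\ \varphi\text{ bounded and Lipschitz},\ |\nabla\varphi|^2\le w\text{ a.e.}\Big\}.$$

Set $\mathsf T=\mathsf T(q_0,q_1)=\sup\{\mathcal A(w):\ w\in\mathcal W,\ w=0\text{ on }K\}$.

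The name comes from the Agmon distance of tunneling theory [14]. This is $c_w(x,y)=\inf_\Gamma\int_\Gamma\sqrt w$, with the infimum over polygonal curves from $x$ to $y$.

**Proposition 2.**

1. *$\mathcal A(w)=\min_\pi\int c_w\,d\pi$, where $\pi$ runs over couplings of $q_0$ and $q_1$. Both suprema in the definition are attained, and $\mathsf T^2\le2\kappa W_1(q_0,q_1)^2$.*
2. *Suppose that $K$ is the disjoint union of compact sets $K_0,K_1$ and that $\xi(K_0)\neq0$. Then $\mathsf T>0$ if $\mathcal H\supset C_c^\infty$. The same holds if $K$ is the zero set of a real polynomial and $\mathcal H$ contains $P(x)e^{-|x|^2/2}$ for every polynomial $P$.*

The first case covers Matérn kernels. The second covers Gaussian and rational quadratic kernels when the modes are, for example, points or spheres.

**Proposition 3.** *For every $\lambda>0$ and $w\in\mathcal W$,*

$$\mathcal E(\lambda)\ge3^{4/3}\,\mathsf T^{4/3}\lambda^{2/3},\qquad \lambda\,\mathcal A(w)^2\le\mathcal E(\lambda)\Big(\int w\,d\bar q+\sqrt{\mathcal E(\lambda)}\Big).\tag{4}$$

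By Proposition 1, no generator with $\Lambda=O(1)$ can have a gap of smaller order than $\lambda^{2/3}$ when $\mathsf T>0$.

## 4 The Two-Thirds Law

For $a>0$, let $y_a:[0,1]\to[0,2a]$ be the cycloid arch

$$t=\frac{\psi-\sin\psi}{2\pi},\qquad y_a=a(1-\cos\psi),\qquad 0\le\psi\le2\pi.$$

**Theorem 4 (Two-Thirds Law).** *Assume (1), and assume that the MMD metrizes weak convergence of probability measures. Then*

$$\lim_{\lambda\to0}\lambda^{-2/3}\mathcal E(\lambda)=3\pi^{2/3}\,\mathsf T^{4/3}.$$

*Suppose moreover that $\mathsf T>0$, and let $w=f+c$ attain $\mathsf T$. Every family of paths whose cost in (3) is $\mathcal E(\lambda)+o(\lambda^{2/3})$ satisfies, uniformly in $t$,*

$$\lambda^{-1/3}(\mu_{q_t}-\mu_{\bar q_t})\longrightarrow y_a(t)\,f\quad\text{in }\mathcal H,\qquad a=\tfrac12(\mathsf T/\pi)^{2/3}.$$

No regularity of $q_0$ or $q_1$ is needed. The metrization assumption holds for every translation invariant kernel with a positive spectral density [21].

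**Why a cycloid appears.** View the bridge as an electrical conductor. The proof shows that a bridge visible to the kernel at a small level $y$ has optimal resistance about $\mathsf T^2/y$. The MMD term forces mass to cross at an almost constant rate. What remains is to minimize $\int_0^1(\dot y^2+\lambda\mathsf T^2/y)\,dt$ with $y(0)=y(1)=0$. This is the action of the radial Kepler problem, whose minimizer is a cycloid [13].

## 5 Analytic Kernels and Invisible Bridges

Suppose that the functions in $\mathcal H$ are analytic and that $K$ has interior points. Then no nonzero potential vanishes on $K$, so $\mathsf T=0$. In terms of paths, a rearrangement of mass inside the modes can nearly cancel the embedding of the bridge. We quantify this under the following assumption.

**(M)** $K=K_0\cup K_1$, where $K_0,K_1$ are disjoint compact convex sets with nonempty interiors. The measure $\bar q$ has a density bounded above and below on $K$, and $\xi(K_0)\ne0$.

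We consider two classes of kernels.

**(a)** $k(x,y)=\int e^{i\tau\cdot(x-y)}\hat k(\tau)\,d\tau$, where $\hat k$ is even, integrable and locally bounded away from zero, and $\log\hat k(\tau)\sim-2b|\tau|$ at infinity for some $b>0$. This includes the rational quadratic kernels $(1+|x-y|^2/4b^2)^{-s}$, $s>0$, used in MMD GANs [22].

**(b)** $k(x,y)=e^{-|x-y|^2/2}$.

Let $\Omega_b=\{z\in\mathbb C^d:|\operatorname{Im}z|<b\}$. For $x\in\mathbb R^d$, define

$$U_b(x)=\sup\big\{c\log|g(x)|:\ c>0,\ g\text{ holomorphic on }\Omega_b,\ |g|\le1\text{ on }K,\ |g|\le e^{1/c}\text{ on }\Omega_b\big\},$$

$$V(x)=\sup\big\{N^{-1}\log|P(x)|:\ N\ge1,\ P\text{ a polynomial of degree}\le N,\ |P|\le1\text{ on }K\big\}.$$

These are extremal functions of the kind studied in pluripotential theory [18], and $V$ is Siciak's. For $d=1$, the function $1-U_b$ is the harmonic measure of $K$ in the strip $\Omega_b$, and $V$ is the Green function of $\mathbb C\setminus K$ with pole at infinity. The *mountain pass values* are

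$$U_b^*=\inf_\Gamma\max_\Gamma U_b,\qquad V^*=\inf_\Gamma\max_\Gamma V,$$

where $\Gamma$ runs over curves in $\mathbb R^d$ from $K_0$ to $K_1$. Put $\ell(\varepsilon)=\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

**Theorem 5.** *Assume (M), and let $\lambda\to0$. In case (a),*

$$\mathcal E(\lambda)=\lambda^{\frac{2}{2+U_b^*}+o(1)}.$$

*The map $b\mapsto U_b^*$ is continuous with values in $(0,1)$. It tends to $1$ as $b\to0$ and to $0$ as $b\to\infty$. In case (b), we have $0<V^*<\infty$ and*

$$\mathcal E(\lambda)=\lambda\exp\big((V^*+o(1))\,\ell(\lambda)\big).$$

Thus, for one fixed pair of distributions, the bandwidth of a rational quadratic kernel can produce any exponent in $(2/3,1)$. For the Gaussian kernel and $K=[-r_2,-r_1]\cup[r_1,r_2]$, the constant is $V^*=\frac12\log\frac{r_2+r_1}{r_2-r_1}$.

## 6 Parametric Generators and MMD GAN Descent

**Particle generators.** Let $\nu$ be uniform on $(0,1)$ and $\theta=(\theta^1,\dots,\theta^n)\in\mathbb R^{nd}$. Set $G_\theta(z)=\sqrt n\,\theta^i$ for $z\in(\frac{i-1}n,\frac in]$. Then $q_\theta$ is the empirical measure of $n$ particles, and $\Lambda=1$.

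**Theorem 6.** *Let $d\ge2$. Let $k$ satisfy (1) and be translation invariant with a positive spectral density.*

1. *Let $\beta\ge0$ and $\varepsilon=\beta/(\alpha L^2)+1/n\le1/2$. If each of $\theta_0,\theta_1$ consists of distinct particles, then, with an absolute constant $C$,*
$$0\le d^\Theta_{\alpha,\beta}(\theta_0,\theta_1)^2-\alpha\,\mathrm{MMD}(q_{\theta_0},q_{\theta_1})^2\le C\alpha L^2|\theta_1-\theta_0|^2\,\varepsilon^{2/3}.$$
2. *Let $q_0,q_1$ be atomless, and let $\lambda\to0$ with $n\lambda\to\infty$. An i.i.d. sample $\theta_0$ of $n$ particles from $q_0$ can be coupled with such a sample $\theta_1$ from $q_1$ so that*
$$\mathbb E\big[d^\Theta_{\alpha,\beta}(\theta_0,\theta_1)^2-\alpha\,\mathrm{MMD}(q_{\theta_0},q_{\theta_1})^2\big]=\big(3\pi^{2/3}\,\mathsf T^{4/3}+o(1)\big)\alpha^{1/3}\beta^{2/3}.$$

At $\beta=0$, the first part says that the squared dynamic and static MMD differ by $O(n^{-2/3})$, independently of the dimension.

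**A speed limit for training.** The MMD GAN flow of [1] with target $p$ is

$$\dot\theta_t=L_{\theta_t}f_t,\qquad(\alpha D_{\theta_t}+\beta I)f_t=\mu_p-\mu_{q_{\theta_t}}.\tag{5}$$

Let $p$ be supported in $K_0\cup K_1$, with $K_0,K_1$ as in (M). Define $A(r)$ as follows.

| Kernel | $A(r)$ |
|---|---|
| $\mathcal H\supset C_c^\infty$ | $1/r$ |
| class (a) | $r^{-\vartheta}$, for any fixed $0<\vartheta<U_b^*$ |
| class (b) | $e^{2\vartheta\ell(r)}$, for any fixed $0<\vartheta<V^*$ |

**Theorem 7.** *There are constants $C,r_0>0$ and a function $\varphi_0\in C_c^\infty$, equal to $1$ on $K_0$ and to $0$ on $K_1$, with the following property. For every generator, all $\alpha,\beta>0$, and every solution of (5) with $r=\mathrm{MMD}(p,q_{\theta_0})\in(0,r_0)$,*

$$\Big|\int\varphi_0\,d(q_{\theta_t}-q_{\theta_0})\Big|\le C\Lambda\,r\sqrt{\frac{t}{\beta A(r)}}.$$

The integral of $\varphi_0$ measures the weight of the first mode. Suppose that $q_{\theta_0}$ differs from $p$ only in the weights of the two modes. The imbalance is then proportional to $r$, and halving it takes time at least of order $\beta A(r)/\Lambda^2$. This time diverges as $r\to0$. So mode weights do not converge at a uniform exponential rate, whatever the value of $\alpha$.

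## 7 Related Work

**Geometry of the MMD.** The distance $d^\Theta_{\alpha,\beta}$ is due to [1]. Briol et al. [6] study the Riemannian metric that the MMD induces on a parametric model. Bottou et al. [5] contrast mixture and displacement geodesics, and explain why implicit models are poorly suited to the former. Our results give the price of following a mixture by displacement.

**Mixed transport distances.** The closest construction that we know is that of Benamou and Brenier [4], who added an $L^2$ action to the kinetic energy and gave a numerical method. Gladin et al. [11] combine the MMD and Wasserstein tensors by infimal convolution, which lets mass jump between modes. We are not aware of earlier asymptotics for the sum of the two tensors.

**Regularized flows and disconnected targets.** For the free generator, (5) is regularized Sobolev descent [8]. Recent convergence results for that flow and for preconditioned parametric descent are given in [9, 10]. They do not concern the distance. The mass that a Lipschitz generator must leave between modes is studied in [20]. In our problem the generator may be discontinuous in the latent variable, and the bridge is forced by motion in time.

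**Tools.** We use the Sobolev discrepancy of [7] as a resistance. Its relation to the kinetic energy of linear interpolations appears in [15]. Lemma 9 is a weighted form of the correspondence between optimal conductors and optimal transport due to Bouchitté and Buttazzo [12]. Lemma 8 is the radial case of Gordon's theorem [13]. The role of harmonic measure in the stability of analytic continuation is classical; see [19].

## 8 Conclusion

The distance behind MMD GAN is a singular perturbation of the MMD. Its gap is always $O((\beta/\alpha)^{2/3})$, and the tunneling discrepancy gives the exact coefficient. With analytic kernels and two solid modes, a mountain pass between the modes determines the smaller true order.

Three questions remain open. We do not know whether the rate $n^{-2/3}$ at $\beta=0$ is optimal. For neural generators we have only lower bounds. We also do not know when the flow (5) attains the speed limit of Theorem 7.

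## References

[1] Y. Mroueh, T. Nguyen. On the convergence of gradient descent in GANs: MMD GAN as a gradient flow. arXiv:2011.02402.

[2] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR*, 2012.

[3] J.-D. Benamou, Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.*, 2000.

[4] J.-D. Benamou, Y. Brenier. Mixed $L^2$-Wasserstein optimal mapping between prescribed density functions. *J. Optim. Theory Appl.*, 2001.

[5] L. Bottou, M. Arjovsky, D. Lopez-Paz, M. Oquab. Geometrical insights for implicit generative modeling. arXiv:1712.07822.

[6] F.-X. Briol, A. Barp, A. Duncan, M. Girolami. Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.

[7] Y. Mroueh, C.-L. Li, T. Sercu, A. Raj, Y. Cheng. Sobolev GAN. *ICLR*, 2018.

[8] Y. Mroueh, T. Sercu, A. Raj. Sobolev descent. *AISTATS*, 2019.

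[9] C. Tian, B. Sriperumbudur, A. Gretton, Z. Chen. Sobolev regularized MMD gradient flow. arXiv:2605.11884.

[10] S. S. Kang, L. Sharrock, X. Cheng, F.-X. Briol, Z. Chen. A gradient flow perspective on minimum MMD estimation. arXiv:2607.03871.

[11] E. Gladin, P. Dvurechensky, A. Mielke, J.-J. Zhu. Interaction-force transport gradient flows. *NeurIPS*, 2024.

[12] G. Bouchitté, G. Buttazzo. Characterization of optimal shapes and masses through Monge–Kantorovich equation. *J. Eur. Math. Soc.*, 2001.

[13] W. Gordon. A minimizing property of Keplerian orbits. *Amer. J. Math.*, 1977.

[14] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton, 1982.

[15] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM COCV*, 2018.

[16] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

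[17] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[18] M. Klimek. *Pluripotential Theory*. Oxford, 1991.

[19] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT*, 2020.

[20] A. Salmona, V. De Bortoli, J. Delon, A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

[21] B. Sriperumbudur. On the optimal estimation of probability measures in weak and strong topologies. *Bernoulli*, 2016.

[22] M. Bińkowski, D. Sutherland, M. Arbel, A. Gretton. Demystifying MMD GANs. arXiv:1801.01401.

## Appendix: Proofs

We abbreviate $\|v_t\|_{L^2(q_t)}$ to $\|v_t\|$.

### A Preliminaries

Let $\varphi$ and $w$ be bounded and Lipschitz, with $|\nabla\varphi|^2\le w$ a.e. The mollification of $\varphi$ at scale $\eta$ satisfies $|\nabla\varphi_\eta|^2\le w+O(\eta)$ everywhere. Testing the continuity equation with $\varphi_\eta$ and letting $\eta\to0$ gives

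$$\Big|\int\varphi\,d(q_t-q_s)\Big|\le\int_s^t\Big(\int w\,dq_u\Big)^{1/2}\|v_u\|\,du.\tag{6}$$

**Proof of Proposition 1.** Functions in the unit ball of $\mathcal H$ are bounded and $L$-Lipschitz. So (6) gives $\|\mu_t-\mu_s\|\le L\int_s^t\|v_u\|du$, and $\mu\in H^1([0,1];\mathcal H)$. Since $\int_0^1\dot\mu_t\,dt=h$, we have $\int\|\dot\mu\|^2=\|h\|^2+\int\|\dot\mu-h\|^2$. This proves the first claim.

By (2), the curve $q_{\theta_t}$ has $W_2$-speed at most $\Lambda|\dot\theta_t|$. An absolutely continuous curve in $W_2$ solves the continuity equation with $\|v_t\|$ at most its speed [16, Theorem 8.3.1]. This proves the second claim. ∎

### B A Tunneling Discrepancy

**Proof of Proposition 2.** (1) Mollification shows that $|\nabla\varphi|^2\le w$ implies $\varphi(y)-\varphi(x)\le c_w(x,y)$. Hence $\mathcal A(w)\le\min_\pi\int c_w\,d\pi$.

The cost $c_w$ is a continuous pseudometric. Kantorovich duality [17, Theorem 5.10] gives a function $\varphi$ on $K$ that is $1$-Lipschitz for $c_w$ and satisfies $\int\varphi\,d\xi=\min_\pi\int c_w\,d\pi$. Extend it by $\min_{y\in K}(\varphi(y)+c_w(\cdot,y))$, and truncate at $\max_K\varphi$. The result is bounded and Lipschitz, with $|\nabla\varphi|^2\le w$ a.e. This proves the formula for $\mathcal A(w)$ and its attainment.

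A potential has oscillation at most $2\kappa$. Therefore

$$\mathcal A(w)^2\le W_1(q_0,q_1)^2\Big(\int w\,d\bar q+2\kappa\Big),\qquad w\in\mathcal W.\tag{7}$$

Now let $w_j=f_j+c_j\in\mathcal W$ satisfy $\int w_j\,d\bar q\to0$. The $c_j$ are bounded. Along a subsequence, $f_j$ converges weakly and $c_j$ converges. The $w_j$ are uniformly Lipschitz, so they converge locally uniformly to some $w\in\mathcal W$, which vanishes on $K$. We have $\limsup c_{w_j}\le c_w$ pointwise, with a uniform bound on $K\times K$. Integrating against an optimal coupling for $c_w$ gives, along this subsequence,

$$\limsup_j\mathcal A(w_j)\le\mathcal A(w)\le\mathsf T.\tag{8}$$

Applied to a maximizing sequence, this shows that $\mathsf T$ is attained.

(2) Take $\varphi_0\in C_c^\infty$ equal to $1$ near $K_0$ and to $0$ near $K_1$. In the first case, let $w$ be a small multiple of $|\nabla\varphi_0|^2$. In the second, let it be a small multiple of $P^2e^{-|x|^2/2}$, where $K=\{P=0\}$. In both cases $w\ge c|\nabla\varphi_0|^2$ for some $c>0$. Hence $\mathsf T\ge\sqrt c\,|\xi(K_0)|$. ∎

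**Proof of Proposition 3.** Fix a path and a potential $w=f+c$. Put

$$y(t)=\int w\,d(q_t-\bar q_t)=\langle f,\mu_t-\mu_{\bar q_t}\rangle,\qquad \bar y=\int_0^1y\,dt .$$

Then $y(0)=y(1)=0$ and $|\dot y|\le\|\dot\mu-h\|$. We have $\bar y=\int(\frac12-t)\dot y\,dt$. Applying Cauchy–Schwarz to this identity and to (6) gives

$$12\bar y^2\le\int_0^1\|\dot\mu-h\|^2dt,\qquad \mathcal A(w)^2\le\Big(\int w\,d\bar q+\bar y\Big)\int_0^1\|v_t\|^2dt .$$

Letting the cost of the path decrease to $\mathcal E(\lambda)$ gives the second inequality in (4). If $w$ attains $\mathsf T>0$, then $\bar y>0$ and the cost is at least $12\bar y^2+\lambda\mathsf T^2/\bar y\ge3^{4/3}(\lambda\mathsf T^2)^{2/3}$. ∎

### C The Two-Thirds Law

**Lemma 8.** *The arch $y_a$ is concave, with $\int_0^1\dot y_a^2=4\pi^2a^2$ and $\int_0^11/y_a=1/a$. For $R>0$, the minimum of $\int_0^1(\dot y^2+R/y)$ over nonnegative $y\in H_0^1(0,1)$ is $3(\pi R)^{2/3}$. The only minimizer is $y_a$ with $a^3=R/(8\pi^2)$.*

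*Proof.* The first claims follow from $dt=(1-\cos\psi)\,d\psi/2\pi$ and $\dot y_a=2\pi a\cot(\psi/2)$. If $y$ has maximum $M>0$, then

$$\dot y^2+R/y\ge2|\dot y|\sqrt{R/y-R/M}+R/M .$$

Since $y$ travels from $0$ to $M$ and back, the integral is at least $2\pi\sqrt{RM}+R/M\ge3(\pi R)^{2/3}$. The stated arch attains this value, and the functional is strictly convex. ∎

For a finite positive measure $\sigma$ and a signed measure $\zeta$ of mass zero, let $\mathcal R_\sigma(\zeta)$ be the least $R\in[0,\infty]$ such that

$$\Big(\int\varphi\,d\zeta\Big)^2\le R\int|\nabla\varphi|^2d\sigma\qquad\text{for all }\varphi\in C^1_b .$$

This *resistance* is the squared Sobolev discrepancy. If it is finite, the Riesz theorem gives a field $u$ with $-\operatorname{div}(u\sigma)=\zeta$ and $\int|u|^2d\sigma=\mathcal R_\sigma(\zeta)$.

Let $\Sigma_m$ be the set of compactly supported finite positive measures with $\mathcal R_\sigma(\xi)\le1/m$. It is convex, and it is stable under adding point masses.

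**Lemma 9.** *For every bounded Lipschitz $w\ge0$, we have $\inf_{\sigma\in\Sigma_m}\int w\,d\sigma\le m\mathcal A(w)^2$.*

*Proof.* Partition $K$ into finitely many Borel sets of diameter at most $\eta$, and choose a representative in each. Join every pair of representatives by a polygonal curve that is $\eta$-optimal for $c_w$. Join arbitrary $x,y\in K$ by segments to their representatives and the chosen curve between those.

Let $\gamma$ be the average of arclength on these curves under an optimal coupling. It is finite and compactly supported, and

$$\Big|\int\varphi\,d\xi\Big|\le\int|\nabla\varphi|\,d\gamma,\qquad\int\sqrt w\,d\gamma\le\mathcal A(w)+O(\eta).$$

Put $I=\int\sqrt{w+\delta}\,d\gamma$ and $\sigma=mI(w+\delta)^{-1/2}\gamma$. Cauchy–Schwarz gives $\sigma\in\Sigma_m$, and $\int w\,d\sigma\le mI^2$. Let $\delta\to0$ and then $\eta\to0$. ∎

**Lemma 10 (Optimal bridges).** *For every $\eta>0$ there is a probability measure $\rho$ such that $\mathcal R_\rho(\xi)$ and $\mathcal R_\rho(\rho-\bar q)$ are finite and*

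$$\mathcal R_\rho(\xi)\,\mathrm{MMD}(\rho,\bar q)\le\mathsf T^2+\eta .$$

*Proof.* Let $mW_1(q_0,q_1)^2<1/2$. By Lemma 9 with $w=1$, the set $\Sigma_m$ contains measures of every mass above $1/2$. Let $\Psi(m)$ be the MMD distance from $\bar q$ to the convex set of probability measures in $\Sigma_m$. By separation in $\mathcal H$, there is $f$ with $\|f\|\le1$ such that $\int f\,d(\rho-\bar q)\ge\Psi(m)$ for all probability measures $\rho\in\Sigma_m$.

The function $F(M)=\inf\{\int f\,d\sigma:\sigma\in\Sigma_m,\ \sigma(\mathbb R^d)=M\}$ is convex, is finite near $1$, and never equals $-\infty$. Let $-c$ be a subgradient at $1$, and put $w_m=f+c$. For all $\sigma\in\Sigma_m$,

$$\int w_m\,d\sigma\ge F(1)+c\ge\Psi(m)+\int w_m\,d\bar q .$$

Adding large point masses to $\sigma$ shows that $w_m\ge0$, so $w_m\in\mathcal W$. Lemma 9 now gives

$$\Psi(m)+\int w_m\,d\bar q\le m\mathcal A(w_m)^2 .$$

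By (7), $\int w_m\,d\bar q=O(m)$. By (8), $\liminf_{m\to0}\Psi(m)/m\le\mathsf T^2$. Hence some compactly supported probability measure $\rho_0$ has finite $\mathcal R_{\rho_0}(\xi)$ and satisfies the required inequality with $\eta/2$.

Take independent $X\sim\bar q$, $X'\sim\rho_0$ and $S$ uniform on $[0,1]$. Let $\rho_1$ be the law of $(1-S)X+SX'$, and put $\rho=(1-\delta)\rho_0+\delta\rho_1$. Integration along segments gives $|\int\varphi\,d(\rho-\bar q)|\le C\int|\nabla\varphi|\,d\rho_1$, so $\mathcal R_\rho(\rho-\bar q)\le C^2/\delta$. Also $\mathcal R_\rho(\xi)\le\mathcal R_{\rho_0}(\xi)/(1-\delta)$ and $\mathrm{MMD}(\rho,\rho_0)\le2\kappa\delta$. A small $\delta$ completes the proof. ∎

**Lemma 11 (From a bridge to a path).** *Let $\rho$ be a probability measure for which $R=\mathcal R_\rho(\xi)$ and $R'=\mathcal R_\rho(\rho-\bar q)$ are finite, and put $e=\mu_\rho-\mu_{\bar q}$. Let $Y$ be continuous and concave on $[0,1]$ and positive on $(0,1)$. Put $\chi(s)=\min\{Y(s),2s,2-2s\}$. For $0<\lambda\le1/2$, with an absolute constant $C$,*

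$$\mathcal E(\lambda)\le\frac1{1-\lambda}\int_0^1\Big[\|e\|^2\chi'^2+\lambda\frac{(\sqrt R+|\chi'|\sqrt{R'})^2}{Y}\Big]ds+C\lambda\Big[\|h\|^2+\|e\|^2+(R+R')\log\frac1\lambda\Big].$$

*Proof.* The function $\chi$ is concave and vanishes at the endpoints, and $|\chi'|\le2$. Define $s(t)$ by $s(0)=0$ and

$$\dot s=(1-\lambda)^{-1}\min\{1,\ t/\lambda,\ (1-t)/\lambda\}.$$

Then $s(1)=1$ and $\int|\dot s-1|\le4\lambda$. Concavity of $\dot s$ gives $s\ge t\dot s/2$, so $\dot s^2/s\le4\min\{1/t,1/\lambda\}$. By symmetry,

$$\int_0^1\dot s^2\Big(\frac1s+\frac1{1-s}\Big)dt\le C\log\frac1\lambda.\tag{9}$$

Set $q_t=\bar q_s+\chi(s)(\rho-\bar q)$ with $s=s(t)$. It has mass one, and $q_t\ge\chi(s)\rho$ because $\chi\le2\min\{s,1-s\}$. Let $u,u'$ be the fields associated with $R,R'$. The flux $\dot s(u+\chi'u')\rho$ solves the continuity equation, and its velocity satisfies

$$\|v_t\|^2\le\dot s^2\big(\sqrt R+|\chi'|\sqrt{R'}\big)^2\Big(\frac1Y+\frac1{2s}+\frac1{2-2s}\Big).$$

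Moreover $\dot\mu_t-h=(\dot s-1)h+\dot s\chi'e$, so

$$\|\dot\mu_t-h\|^2\le\dot s^2\chi'^2\|e\|^2+C|\dot s-1|\big(\|h\|^2+\|e\|^2\big).$$

Integrate both bounds, using (9) and $\dot s^2dt\le(1-\lambda)^{-1}ds$. ∎

**Proof of Theorem 4.** *Upper bound.* Fix $\rho$ from Lemma 10, and apply Lemma 11 with $Y=\lambda^{1/3}y_a$. Once $\max Y<1$, the function $\chi$ is obtained from $Y$ by replacing two end pieces with their chords. Hence $\int\chi'^2\le\int Y'^2$. Also $|\chi'|\le2$, and $\chi'\to0$ pointwise on $(0,1)$ as $\lambda\to0$. Dominated convergence gives

$$\limsup_{\lambda\to0}\lambda^{-2/3}\mathcal E(\lambda)\le4\pi^2a^2\|e\|^2+R/a .$$

The infimum over $a$ is $3(\pi R\|e\|)^{2/3}\le3\pi^{2/3}(\mathsf T^2+\eta)^{2/3}$. Let $\eta\to0$.

*Lower bound.* We may assume $\mathsf T>0$. Let $w=f+c$ and $\varphi$ attain $\mathsf T$. By scaling, $\|f\|=1$. Consider a sequence $\lambda\to0$ and paths of cost $O(\lambda^{2/3})$, and put $e_t=\mu_{q_t}-\mu_{\bar q_t}$. Then $\|e_t\|=O(\lambda^{1/3})$, so $q_t\to\bar q_t$ weakly for every $t$.

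The nonnegative functions

$$y^\lambda(t)=\lambda^{-1/3}\int w\,dq_t=\lambda^{-1/3}\langle f,e_t\rangle$$

are bounded in $H_0^1$. Along a subsequence they converge weakly and uniformly to some $y$. For an interval $I=[s,t]$ we have $\int\varphi\,d(q_t-q_s)\to|I|\,\mathsf T$. Hence (6) and Cauchy–Schwarz give

$$\liminf\ \lambda^{1/3}\int_I\|v_u\|^2du\ge\mathsf T^2|I|^2\Big/\int_Iy .$$

Sum over a partition of $[0,1]$, let its mesh tend to zero, and apply Fatou's lemma. This gives $\liminf\lambda^{1/3}\int_0^1\|v_u\|^2du\ge\mathsf T^2\int_0^11/y$.

Let $e_t^\perp$ be the component of $e_t$ orthogonal to $f$. The cost divided by $\lambda^{2/3}$ equals

$$\int_0^1(\dot y^\lambda)^2+\lambda^{1/3}\int_0^1\|v_t\|^2+\lambda^{-2/3}\int_0^1\|\dot e_t^\perp\|^2 .$$

The lower limit of the first two terms is at least $\int(\dot y^2+\mathsf T^2/y)$. By Lemma 8, this is at least $3\pi^{2/3}\mathsf T^{4/3}$.

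*Optimal paths.* For almost optimal paths the total converges to $3\pi^{2/3}\mathsf T^{4/3}$. The third term must therefore tend to zero, and every limit $y$ must be the minimizer in Lemma 8 with $R=\mathsf T^2$. ∎

### D Analytic Kernels and Invisible Bridges

**Lemma 12.** *The functions $U_b$ and $V$ are continuous, nonnegative, and zero exactly on $K$. As $|x|\to\infty$, we have $U_b\to1$ and $V\to\infty$. The values $U_b^*$ and $V^*$ have the properties stated in Theorem 5. For $d=1$, the function $1-U_b$ is the harmonic measure of $K$ in $\Omega_b$.*

*Proof.* Both functions are nonnegative and vanish on $K$, and $U_b\le1$. For $x\notin K$, let $D<D_+$ be the least and greatest distances from $x$ to $K$. Write $(z-x)^2=\sum_i(z_i-x_i)^2$. The test functions $e^{D^2-(z-x)^2}$ and $(D_+^2-(z-x)^2)/(D_+^2-D^2)$ give

$$U_b(x)\ge\frac{D^2}{D^2+b^2},\qquad V(x)\ge-\frac12\log\Big(1-\frac{D^2}{D_+^2}\Big).$$

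This proves positivity off $K$ and the limits at infinity. It also gives $U_b^*,V^*>0$, and $U_b^*\to1$ as $b\to0$.

The line through $x$ and a fixed interior point of $K_i$ meets $K_i$ in a segment whose length is bounded below. Restrict test functions to the complexification of this line. The two-constants theorem gives $U_b(x)\le1-\omega$, where $\omega$ is the harmonic measure at $x$ of that segment in a strip of half-width $b$. Likewise, the Bernstein–Walsh inequality bounds $V(x)$ by the Green function of the segment.

It follows that $U_b^*<1$, that $V^*<\infty$, and that $U_b^*\to0$ as $b\to\infty$. It also follows that $U_b(x)$ and $V(x)$ tend to zero with $\operatorname{dist}(x,K)$, locally uniformly in $b$.

Fix $\delta>0$, and let $Tz=\gamma z+v$ with $(\gamma,v)$ real and close to $(1,0)$. Then $U_{\gamma b}\le\delta$ on $T(K)$. If $(c,g)$ is admissible for $U_{\gamma b}$, then $(c,e^{-\delta/c}g\circ T)$ is admissible for $U_b$. Thus

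$$U_{\gamma b}(Tx)\le U_b(x)+\delta .$$

Translations give uniform continuity of $U_b$, and the same argument applies to $V$. A dilated curve from $K_0$ to $K_1$ can be reconnected to these sets by short segments. Using $T$ and $T^{-1}$, we obtain $|U^*_{\gamma b}-U_b^*|\le\delta$ for $\gamma$ near $1$.

Finally let $d=1$, and let $\omega$ be the harmonic measure of $K$ in $\Omega_b$. The two-constants theorem gives $U_b\le1-\omega$. By the Riesz representation, $\omega(z)=-\int\log|\tanh\frac{\pi(z-x)}{4b}|\,\sigma(dx)$ for a positive measure $\sigma$ on $K$. Approximate $\sigma$ weakly by $N$ equal masses at points $x_j\in K$. The corresponding potentials converge off $K$. By lower semicontinuity, their minima on $K$ have lower limit at least $1$. The normalized products $\prod_j\tanh\frac{\pi(z-x_j)}{4b}$ then give $U_b\ge1-\omega$. ∎

In case (a), write $\vartheta^*=U_b^*$ and $A_\vartheta(\varepsilon)=\varepsilon^{-\vartheta}$. In case (b), write $\vartheta^*=V^*$ and $A_\vartheta(\varepsilon)=e^{2\vartheta\ell(\varepsilon)}$. Constants below do not depend on $\varepsilon$.

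**Lemma 13 (Potentials).** *Let $0<\vartheta<\vartheta^*$. There is $\varphi_0\in C_c^\infty$, equal to $1$ on $K_0$ and to $0$ on $K_1$, such that for every small $\varepsilon$ some $w\in\mathcal W$ satisfies*

$$w\le\varepsilon\ \text{ on }K,\qquad w\ge c\,\varepsilon A_\vartheta(\varepsilon)|\nabla\varphi_0|^2\ \text{ on }\mathbb R^d.$$

*Proof.* In case (a), choose $b'>b$ with $U_{b'}^*>\vartheta$ and let $U=U_{b'}$. In case (b), let $U=V$. Choose $\vartheta<\vartheta_1<\vartheta_2$ below the mountain pass value of $U$.

The component $O$ of $\{U<\vartheta_2\}$ containing $K_0$ is bounded, its closure misses $K_1$, and $U=\vartheta_2$ on $\partial O$. By compactness, the maximum of finitely many functions in the supremum defining $U$ exceeds $\vartheta_1$ on a bounded neighborhood $\mathcal N$ of $\partial O$. Mollifying $1_O$ gives $\varphi_0$ with gradient supported in $\mathcal N$.

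We take $w=c_0\varepsilon Q(x)e^{-|x|^2/2}$, with a small constant $c_0$ and the following nonnegative function $Q$.

*Case (a).* Let $(c_j,g_j)$ be the chosen pairs. Put

$$Q(z)=\sum_j\big(g_j(z)\overline{g_j(\bar z)}\big)^{n_j},\qquad n_j=\lfloor\tfrac12c_j\log(1/\varepsilon)\rfloor .$$

Then $Q\le C$ on $K$, $Q\ge c\varepsilon^{-\vartheta_1}$ on $\mathcal N$, and $|Q|\le C/\varepsilon$ on $\Omega_{b'}$. A contour shift gives $|\hat w(\tau)|\le Cc_0e^{-b''|\tau|}$ for a fixed $b''\in(b,b')$. The squared norm $\|w\|^2$ is a constant multiple of $\int|\hat w|^2/\hat k$, so $\|w\|\le Cc_0$.

*Case (b).* Let $P_j$ be the chosen polynomials, with degree bounds $N_j$. Put

$$Q=\sum_j|P_j|^{2\lfloor N/2N_j\rfloor},\qquad N=\lceil2(\vartheta/\vartheta_1)\ell(\varepsilon)\rceil .$$

Then $Q\le C$ on $K$ and $Q\ge ce^{N\vartheta_1}\ge cA_\vartheta(\varepsilon)$ on $\mathcal N$. The polynomial $Q$ has degree at most $N$, and the absolute values of its coefficients sum to at most $C^N$. For a multi-index $\iota$, we have $\|x^\iota e^{-|x|^2/2}\|^2=\iota!$. Hence

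$$\|w\|\le c_0\varepsilon C^N\sqrt{N!}=c_0\varepsilon^{1-\vartheta/\vartheta_1+o(1)}\le1 .\qquad∎$$

**Lemma 14 (Propagation of smallness).** *Let $\vartheta>\vartheta^*$. There is a finite union $B$ of open balls such that $B\cup\operatorname{int}K$ is connected and the following holds. For all small $\varepsilon$ and all $g=f+c$ with $f\in\mathcal H$ and $c\in\mathbb R$,*

$$\sup_B|g|\le CA_\vartheta(\varepsilon)\big(\|g\|_{L^1(\bar q)}+\varepsilon\|f\|\big).$$

*Proof.* Write $\|g\|_1=\|g\|_{L^1(\bar q)}$, and fix $\vartheta_1\in(\vartheta^*,\vartheta)$.

*Case (a).* We may assume $\vartheta<1$. Choose $b'<b$ with $U_{b'}^*<\vartheta_1$. Cover a suitable curve from $K_0$ to $K_1$ by finitely many balls, centered on the curve, on which $U_{b'}<\vartheta_1$.

Put $M=\|f\|+\|g\|_1$. The Fourier representation of $\mathcal H$ gives $|f|\le C\|f\|$ on $\Omega_{b'}$, and $|c|\le\|g\|_1+\kappa\|f\|$. So $|g|\le CM$ on $\Omega_{b'}$. Cauchy's estimates and the Gagliardo–Nirenberg inequality on each $K_i$ give $\sup_K|g|\le C_\delta\|g\|_1^{1-\delta}M^\delta$ for every $\delta\in(0,1)$. Choose $\delta$ with $(1-\delta)(1-\vartheta_1)=1-\vartheta$. The definition of $U_{b'}$ yields

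$$\sup_B|g|\le C\|g\|_1^{1-\vartheta}M^\vartheta\le C\varepsilon^{-\vartheta}(\|g\|_1+\varepsilon M),$$

which implies the claim.

*Case (b).* Choose the balls in the same way inside $\{V<\vartheta_1\}$. Every $f\in\mathcal H$ is entire, with $|f(z)|\le\|f\|e^{|\operatorname{Im}z|^2}$. Let $P$ be the Taylor polynomial of $g$ of degree $N$. Cauchy's estimate for $\zeta\mapsto f(\zeta x)$ on $|\zeta|=\sqrt N$ gives $|g-P|\le C^NN^{-N/2}\|f\|$ on $K\cup B$. For $N=\lceil(2+\delta)\ell(\varepsilon)\rceil$ and small $\varepsilon$, this is at most $\varepsilon\|f\|$.

Markov's inequality on a convex body, $\sup|\nabla P|\le CN^2\sup|P|$, implies $\sup_K|P|\le CN^{2d}\|P\|_1$. By the definition of $V$,

$$\sup_B|P|\le CN^{2d}e^{N\vartheta_1}\big(\|g\|_1+\varepsilon\|f\|\big).$$

Choose $\delta>0$ with $(2+\delta)\vartheta_1<2\vartheta$. ∎

**Proof of Theorem 5.** *Upper bound.* Fix $\vartheta>\vartheta^*$. Take $B$ and $A=CA_\vartheta(\varepsilon)\ge1$ from Lemma 14, and let $\sigma$ be the uniform probability on $B$.

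Give $L^1(\bar q)\times\mathcal H$ the norm $A\|g\|_1+A\varepsilon\|f\|$. On the subspace of pairs $(f+c,f)$, the functional $\int(f+c)\,d\sigma$ has norm at most one. The Hahn–Banach theorem gives a function $u$ with

$$|u|\le A,\qquad\int u\,d\bar q=1,\qquad\|\mu_\sigma-\mu_{u\bar q}\|\le A\varepsilon .$$

Put $\rho=\bar q+(\sigma-u\bar q)/(2A)$. This is a probability measure with $\mathrm{MMD}(\rho,\bar q)\le\varepsilon/2$, and its density on $K\cup B$ is at least $c/A$.

Both $\xi$ and $\rho-\bar q$ have mass zero, are carried by $K\cup B$, and have densities bounded independently of $\varepsilon$. The set $B\cup\operatorname{int}K$ is a connected finite union of bounded open convex sets, so it satisfies the Poincaré inequality. Therefore $\mathcal R_\rho(\xi)+\mathcal R_\rho(\rho-\bar q)\le CA$. Lemma 11 with $Y=1$ gives

$$\mathcal E(\lambda)\le C\big(\varepsilon^2+\lambda A_\vartheta(\varepsilon)\log(1/\lambda)\big).$$

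Take $\varepsilon=\lambda^{1/(2+\vartheta)}$ in case (a) and $\varepsilon=\sqrt\lambda$ in case (b). Note that $2\ell(\sqrt\lambda)\sim\ell(\lambda)$ and $\log(1/\lambda)=e^{o(\ell(\lambda))}$. Letting $\vartheta\downarrow\vartheta^*$ proves both upper bounds.

*Lower bound.* We now know that $\mathcal E(\lambda)\to0$, and (6) gives $\mathcal E(\lambda)\ge\lambda W_1(q_0,q_1)^2$. Fix $0<\vartheta<\vartheta^*$, and take $w$ from Lemma 13 with $\varepsilon=\sqrt{\mathcal E(\lambda)}$. Then $\mathcal A(w)^2\ge c\,\varepsilon A_\vartheta(\varepsilon)\,\xi(K_0)^2$, so (4) yields

$$\mathcal E(\lambda)\ge c\,\lambda\,A_\vartheta\big(\sqrt{\mathcal E(\lambda)}\big).$$

In case (a), this gives $\mathcal E(\lambda)\ge c\lambda^{2/(2+\vartheta)}$. In case (b), we already have $\mathcal E(\lambda)=\lambda^{1+o(1)}$, so the right side is $\lambda e^{(\vartheta+o(1))\ell(\lambda)}$. Let $\vartheta\uparrow\vartheta^*$. ∎

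### E Parametric Generators and MMD GAN Descent

**Proof of Theorem 6.** *The velocity constraint can be dropped.* By (1), the spectral density has a finite second moment, so $x\mapsto k(x,\cdot)$ is $C^1$. For distinct points $x_j$, the function $\sum_j(v_j\cdot\tau)e^{i\tau\cdot x_j}$ vanishes identically only if all $v_j=0$. Hence $L_\theta$ is onto whenever the particles are distinct.

Collisions form a finite union of subspaces of codimension $d\ge2$. Any $H^1$ path with collision-free endpoints can therefore be approximated in $H^1$ by collision-free polygonal paths with the same endpoints. These have the form $\dot\theta_t=L_{\theta_t}f_t$, and their actions converge.

*Sampling.* Take $n$ paths $(q^i_t,v^i_t)$ with embeddings $\mu^i_t$. The superposition principle [16, Theorem 8.2.1] represents each as the law of a random curve $X^i_t$ with $\dot X^i_t=v^i_t(X^i_t)$. Choose these curves independently, and let $\hat\mu_t=\frac1n\sum_ik(X_t^i,\cdot)$. The bias–variance decomposition and (1) give, for any fixed $h'\in\mathcal H$,

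$$\mathbb E\int_0^1\big(\|\partial_t\hat\mu_t-h'\|^2+\lambda|\dot\theta_t|^2\big)dt\le\int_0^1\Big(\Big\|\frac1n\sum_i\dot\mu^i_t-h'\Big\|^2+\Big(\lambda+\frac{L^2}n\Big)\frac1n\sum_i\|v_t^i\|^2\Big)dt.\tag{10}$$

Replacing $h'$ on the left by the time average $\hat\mu_1-\hat\mu_0$ can only decrease that side.

(1) The lower bound is Jensen's inequality. For the upper bound, a dilation reduces to $L=1$. For the pair $\delta_x,\delta_y$, let $\rho$ be uniform on the segment $[x,y]$. In Lemma 11, each of $R$, $R'$, $\|h\|^2$ and $\|e\|^2$ is then at most $|x-y|^2$. With $Y=\varepsilon^{1/3}y_{1/2}$, the gap of this pair at parameter $\varepsilon$ is at most $C|x-y|^2\varepsilon^{2/3}$.

Use such a path for each particle in (10), with $h'=\mu_{q_{\theta_1}}-\mu_{q_{\theta_0}}$. By convexity of the squared norm, the right side is at most $C|\theta_1-\theta_0|^2\varepsilon^{2/3}$. Some realization is no worse than the mean.

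(2) Let all $n$ paths equal one path from $q_0$ to $q_1$ that is almost optimal at parameter $\lambda+L^2/n=(1+o(1))\lambda$. Their endpoints define the coupling. The upper bound follows from (10) with $h'=h$ and Theorem 4.

The lower bound argument of Theorem 4 is unchanged if the endpoints depend on $\lambda$, are supported in $K$, and converge weakly to $q_0,q_1$. The empirical measures are supported in $K$. On events of probability tending to one, their bounded-Lipschitz distances from $q_0,q_1$ tend to zero uniformly. The lower bound therefore holds on those events. Since the gap is nonnegative, it also holds in expectation. ∎

**Proof of Theorem 7.** Let $r_t=\mathrm{MMD}(p,q_{\theta_t})$. By (5),

$$-\frac d{dt}\frac{r_t^2}2=\langle(\alpha D_{\theta_t}+\beta I)f_t,D_{\theta_t}f_t\rangle\ge\beta|\dot\theta_t|^2 .$$

Thus $r_t\le r$. As in Proposition 1, the curve $q_{\theta_t}$ has a velocity field with $\int_0^t\|v_u\|^2du\le\Lambda^2r^2/(2\beta)$.

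There is a potential $w$ with $w\le r$ on $K_0\cup K_1$ and $w\ge c\,rA(r)|\nabla\varphi_0|^2$ everywhere. If $\mathcal H\supset C_c^\infty$, use the potential from Proposition 2. Otherwise use Lemma 13 with $\varepsilon=r$. At every time $u$,

$$\int w\,dq_{\theta_u}\le\int w\,dp+r_u\le2r .$$

Apply (6) with $\varphi=\sqrt{c\,rA(r)}\,\varphi_0$. Cauchy–Schwarz gives

$$c\,rA(r)\Big(\int\varphi_0\,d(q_{\theta_t}-q_{\theta_0})\Big)^2\le2rt\cdot\frac{\Lambda^2r^2}{2\beta},$$

which is the claim. ∎
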